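# Limiting Distributions of Greedy and Tempered Minimum Energy Designs

Claude

*Autonomous unpublished manuscript*

Minimum energy designs are computed by adding one point at a time. This practice rests on a heuristic argument that the points follow the target density whenever the energy exponent $k$ exceeds the dimension $p$. It is shown here that this fails for continuous targets. For $p=2$ and $k\ge 8$, which includes the recommended exponent, and for $p=1$ and $k\ge5$, every nonconstant positive continuous density can be approximated in $L^1$ by positive continuous targets for which no subsequence of the greedy designs has the correct limit. The designs instead stay close to a devil's staircase of the target. It is then shown that replacing exact minimization by a Metropolis-type acceptance step, at any positive temperature, restores almost sure convergence for every $p$, every $k>p$, and every positive continuous target on the cube. The target may be learned from one evaluation per design point, and the rate is polynomial for Hölder targets.

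KEY WORDS: Greedy algorithm; Long-range percolation; Riesz energy; Sequential designs; Space-filling designs; van der Corput sequence.

## 1. INTRODUCTION

An experimenter exploring an expensive surface often wants runs that are far apart and yet distributed in proportion to the response. Joseph, Dasgupta, Tuo, and Wu (2015) proposed the minimum energy design (MED) for this purpose. The runs are treated as repelling particles, with small charges where the response is large. Global minimizers of the energy are known to reproduce the target density (Borodachov, Hardin, and Saff 2008; see Joseph et al. 2019 for the maximin version).

Global minimizers are out of computational reach, however. The examples of Joseph et al. (2015) use a greedy algorithm, as does their sequential method for unknown surfaces. For its convergence when $k>p$, they refer to a heuristic proof by Wang (2011).

The rigorous theory stops short of this range. López García and Saff (2010) found the limiting distribution of greedy points for integrable kernels and for weighted Riesz kernels with $k=p$. They also showed that greedy points on curves are not asymptotically optimal for $k>1$, and that greedy best-packing points ($k=\infty$) can fail to be uniform. Later work gives sharp energy estimates for $k<p$ (Bilyk et al. 2026) and separation for $k>p$ (Hardin et al. 2019). To our knowledge, there has been neither a convergence theorem nor a counterexample on the cube for $p<k<\infty$.

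This article gives a counterexample and a remedy. The difficulty is that for $k>p$ the interaction is local. Distant regions are filled up to the same potential, but the number of points needed to reach that potential depends on their arrangement. Theorem 1 shows, for suitable continuous targets in one and two dimensions, that lattice arrangements can persist forever and bias the design. Theorem 2 shows that at positive temperature every region forgets its past, in any dimension, so that the bias disappears.

Section 2 treats the greedy algorithm and Section 3 the tempered one. Section 4 gives two applications, and Section 5 states what remains open. The proofs are in the appendices.

## 2. GREEDY MINIMUM ENERGY DESIGNS

### 2.1 Energy Criterion and Algorithm

Let $f$ be positive and continuous on $\mathcal X=[0,1]^p$, and let $F$ be the distribution with density proportional to $f$. The charge function is $q=f^{-1/(2p)}$, and the energy of a design is

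$$E_n=\sum_{i<j\le n}\left\{\frac{q(x_i)q(x_j)}{|x_i-x_j|}\right\}^k .$$

The greedy algorithm starts at a mode of $f$ and sets

$$x_{n+1}\in\arg\min_{x\in\mathcal X}W_n(x),\qquad W_n(x)=\sum_{i=1}^n\left\{\frac{q(x)q(x_i)}{|x-x_i|}\right\}^k. \tag{1}$$

The recommended exponent is $k=4p$.

Call $W_n(x_{n+1})$ the *level* of $x_{n+1}$, and give starting points level zero. The subsequent levels increase strictly to infinity. If $n(t)$ is the number of points of level at most $t$, then every large $n$ equals $n(t)$ for some $t$.

Write $\mathcal P_n$ for the empirical distribution of the first $n$ points. Write $\|\mathcal P-\mathcal P'\|$ for the supremum of $|\mathcal P(A)-\mathcal P'(A)|$ over axis-parallel boxes $A$.

### 2.2 Limiting Distribution

Put $\lambda=2^{k/p}$ and $\mu=\sum_{y\in\mathbb Z^p}|y-(\frac12,\ldots,\frac12)|^{-k}$. Let $N$ be the continuous nondecreasing function on $(0,\infty)$ such that

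$$N\Big(\sum_{i\le j}a_i\lambda^i\Big)=\sum_{i\le j}a_i2^i\qquad(j\in\mathbb Z,\ a_i\in\{0,1\}).$$

This is a devil's staircase. It is locally constant on a dense open set, equals $2^j$ on $[\lambda^j/(\lambda-1),\lambda^j]$, and satisfies $N(\lambda t)=2N(t)$. Given a positive continuous $f_0$, let $\mathcal S_t$ be the distribution with density proportional to $N(tf_0^{k/p}/\mu)$.

**Theorem 1.** *Suppose $p=2$ and $k\ge8$, or $p=1$ and $k\ge5$. Let $f_0$ be positive and continuous, and let $\eta>0$. There is a positive continuous $f$ for which (1), with any resolution of ties, satisfies*

$$\limsup_{t\to\infty}\|\mathcal P_{n(t)}-\mathcal S_t\|\le\eta. \tag{2}$$

*This can be achieved in either of two ways:*

*(a) $\int|f-f_0|\le\eta$, and the algorithm starts at any mode of $f$;*

*(b) $\sup|f-f_0|\le\eta$, and the algorithm starts from a suitable equally spaced full factorial design.*

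*If $f_0$ is not constant, there is $c(f_0)>0$ such that $\liminf_n\|\mathcal P_n-F\|\ge c(f_0)$ whenever $\eta$ is small enough.*

The perturbation can thus be arbitrarily small while the bias stays fixed. For the same targets, the global minimizers of $E_n$ converge to $F$.

The proof starts from the known fact that greedy points on a circle follow the van der Corput order (López García and Saff 2010; Pausinger 2021). In the plane it uses the nested square lattices familiar from greedy packing (Pronzato and Zhigljavsky 2023). The main task is to protect this order at all scales by a single continuous charge function, given that each correction of a charge also acts on all later points.

## 3. TEMPERED SEQUENTIAL MINIMUM ENERGY DESIGNS

Scale $f$ so that $0<f_{\min}\le f\le1$. Fix $\tau>0$ and any finite set of initial points. Uniform proposals in $\mathcal X$ arrive at the times of a unit-rate Poisson process.

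At time $t$, let $\hat f_t:\mathcal X\to[f_{\min},1]$ be an estimate of $f$ determined by the past. Let $\hat W$ be the objective in (1) for the current design, with all charges computed from $\hat f_t$. A proposal $x$ is added to the design with probability

$$\hat f_t(x)\exp\left\{-\frac{\hat W(x)}{\tau t^{k/p}}\right\}. \tag{3}$$

The factor $t^{k/p}$ is the natural size of $\hat W$, so $\tau$ is a relative temperature. An accepted point has a Gibbs density, which concentrates on the minimizers in (1) as the temperature tends to zero. Rule (3) is a long-range, weighted analog of dart throwing with a shrinking radius (McCool and Fiume 1992).

**Theorem 2.** *Let $p\ge1$, $k>p$, and $\tau>0$. Suppose $f$ is positive and continuous and $\sup|\hat f_t-f|\to0$ almost surely. Then the following hold almost surely.*

*(a) $\|\mathcal P_n-F\|\to0$. The fraction of accepted proposals tends to $\rho\int f$, where $\rho>0$ depends only on $p$, $k$, and $\tau$.*

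*(b) If $f$ is Hölder continuous and $\sup|\hat f_t-f|=O(t^{-\alpha})$ for a constant $\alpha>0$, then $\|\mathcal P_n-F\|=O(n^{-\gamma})$ for a constant $\gamma>0$.*

*(c) $E_n=O(n^{1+k/p})$, and for large $n$ all interpoint distances are at least $cn^{-1/p}(\log n)^{-1/k}$.*

The order of $E_n$ in (c) is that of the global minimum (Borodachov, Hardin, and Saff 2008).

The proof traces a decision back through the earlier proposals that could have blocked it, as in random sequential packing (Penrose and Yukich 2002). The dependence graph is a case of the age-dependent random connection model of Gracar et al. (2019). At low temperature its mean degree is arbitrarily large, and its edges have heavy tails. Lemma B.1 shows that the expected number of ancestors is nevertheless finite. It adapts the self-bounding method of Chatterjee and Dey (2016) for long-range first-passage percolation.

## 4. APPLICATIONS

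### 4.1 Size of the Greedy Bias

Take $p=2$, $k=8$, and $f_0(u,v)=1+0.9u$. The left half of the square has probability $0.42$.

Since $1.9^4<15$, there are arbitrarily large $t$ for which $\mathcal S_t$ is exactly uniform. At $t=\mu16^j/1.45^4$, on the other hand, $\mathcal S_t$ gives the left half less than $0.34$. For the nearby targets of Theorem 1, the share of design points in the left half is therefore above $0.49$ infinitely often and below $0.35$ infinitely often.

### 4.2 Simulation From Expensive Densities

Rule (3) needs the true response only at accepted points. The consistency required of the surrogate can be verified rather than assumed.

**Corollary 1.** *Take a nonempty initial design, and let $\hat f_t(x)$ be the value of $f$ at the design point nearest to $x$. For every $k>p$, $\tau>0$, and positive continuous $f\le1$, conclusions (a) and (c) of Theorem 2 hold. So does the rate in (b) if $f$ is Hölder continuous. An $n$-point design uses exactly $n$ evaluations of $f$.*

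## 5. CONCLUDING REMARKS

The limit theorem for globally optimal MEDs does not pass to the greedy algorithm for continuous targets, but it does pass to the tempered one.

The counterexamples are only continuous, and they rely on lattices in dimensions one and two. Whether the exact greedy algorithm converges for differentiable targets, or for $p\ge3$, remains open. The exponent in Theorem 2(b) is not explicit, and no improvement over the Monte Carlo rate is claimed.

## APPENDIX A: PROOF OF THEOREM 1

Write $w=q^k$, $K(x)=|x|^{-k}$, and $W=wV$, where $V(x)=\sum_iw(x_i)K(x-x_i)$. We call $w(x)$ the weight of $x$. The hypotheses give $\lambda\ge16$ and $p/k+1/(k-p)\le0.45$.

The construction begins at a large even generation $J$, and the estimates are uniform over generations $j\ge J$. Put

$$h_j=2^{-j/p},\quad \epsilon_j=j^{-100},\quad r_j=j^{-49}h_j,\quad m_j=\lceil105\log_\lambda j\rceil,\quad R_j=\lambda^{m_j/(k-p)}.$$

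In generation $j$, write $l=j-m_j$. Then

$$h_j^{-k}=\lambda^j,\qquad \lambda^jR_j^{p-k}=\lambda^l,\qquad 2^{m_j}R_j=O(j^{47.25}),\qquad 1.1^{m_j}\lambda^l=o(\epsilon_j\lambda^j). \tag{A.1}$$

### A.1 Lattices and Batches

Let $\Lambda_j=2^{-j}\mathbb Z$ if $p=1$, and $\Lambda_j=(1+\mathrm i)^{-j}\mathbb Z[\mathrm i]$ if $p=2$. The cell centers of $\Lambda_j$ form a single coset $H_j=e_j+\Lambda_j=\Lambda_{j+1}\setminus\Lambda_j$.

A *batch* of generation $j$ is a coset

$$B=\sum_{i=l}^ja_ie_i+\Lambda_l,\qquad a_i\in\{0,1\},\quad a_j=1.$$

These $2^{m_j}$ batches partition $H_j$. Order all batches by $T(B)=\sum a_i\lambda^i$, which lies in $[\lambda^j,\frac{16}{15}\lambda^j]$.

Let $P(B)$ be the union of $\Lambda_j$ and the earlier batches of generation $j$. It has $N(T(B))$ points per unit volume. Put $U_B^0(x)=\sum_{y\in P(B)}K(x-y)$.

**Lemma A.1.** *For $z\in B$ we have $U_B^0(z)=\mu T(B)$, and for all $x$,*

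$$U_B^0(x)\ge\mu T(B)+c\sum_ia_i\lambda^ih_i^{-2}\,d(x,z+\Lambda_i)^2 .$$

*Proof.* The kernel $K$ is a positive mixture of Gaussians. By the Jacobi triple product, $\sum_{n\in\mathbb Z}e^{-s(u-n)^2}$ is proportional to

$$\prod_{n\ge1}(1+2\varrho^{2n-1}\cos2\pi u+\varrho^{4n-2}),\qquad\varrho=e^{-\pi^2/s}.$$

Hence $\sum_{y\in\mathbb Z^p}K(x-y)$ attains its minimum $\mu$ exactly on $H_0$. Its Hessian there is scalar by symmetry, and positive because $\Delta K>0$. So the sum is at least $\mu+c\,d(x,H_0)^2$.

Finally, $P(B)$ is the disjoint union of the cosets $z+H_i$ with $a_i=1$. Rescale the inequality for each coset and add. ∎

**Lemma A.2.** *For any fixed $C_1>0$ there are numbers $0\le M(B)=o(\epsilon_j\lambda^j)$ such that, if $z'$ lies in a later batch $B'$ of the same generation,*

$$U_B^0(z')-\mu T(B)+M(B')-M(B)\ge C_1\lambda^l .$$

*Proof.* For a large constant $n_0$, let

$$c_n=2C_13^{\min(n,n_0)}1.1^{\max(n-n_0,0)},\qquad M(B)=\lambda^l\sum_{l\le i<j}a_ic_{i-l}.$$

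The size bound follows from (A.1).

Let $i$ be the highest index at which the digits of $B$ and $B'$ differ, and put $n=i-l$. Then

$$M(B')-M(B)\ge\lambda^l\Big(c_n-\sum_{l\le i'<i}a_{i'}c_{i'-l}\Big).$$

If $n\le n_0$, or if $B$ has no digit $1$ among the 40 places below $i$, the subtracted sum is at most $c_n/2$ and we are done.

Otherwise $a_{i'}=1$ at one of those places. For $z\in B$ we have $z'-z\in H_i$, so $d(z',z+\Lambda_{i'})\ge h_{i+1}$. Lemma A.1 gives $U_B^0(z')-\mu T(B)\ge c\lambda^{l+n}$. The subtracted sum is at most $C_13^n$, and $\lambda>3$, so a large $n_0$ suffices. ∎

### A.2 Construction of the Target

Approximate $f_0$ uniformly within $\eta$ by a continuous $f_1$ that is constant on each of finitely many disjoint closed cubes, of total volume at least $1-\eta$. We modify $f_1$ separately in each cube.

Fix one cube $Q$, and rescale the weights so that initially $w=1$ on $Q$. The weights elsewhere lie between two constants that depend only on $p$, $k$, and $f_0$. Set $v=\mu\lambda^J/10$ for part (a) and $v=0$ for part (b).

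**Regions.** Let $\bar\imath$ be the least $j$ with $h_{j+1}<r_i$, so that $0<\bar\imath-i=O(\log i)$. To *erode* a set by $r$ is to keep the points at distance more than $r$ from its complement. Let $\Omega_0$ be $Q$ eroded by $2R_Jh_J$, and shrink it as follows.

- Before generation $j$, delete the $r_i$-neighborhood of $\Lambda_{i+1}$ for every $i\ge J$ with $\bar\imath=j$.
- For each batch $B$ of generation $j$ in turn, call the current region $\Omega$. Erode it by $R_jh_j$ to obtain $\Omega'$, and again by $R_jh_j$ to obtain the next region $\Omega_B$.

By (A.1), the intersection $\Omega_\infty$ of the regions satisfies

$$\operatorname{vol}(Q\setminus\Omega_\infty)\le C\sum_{j\ge J}j^{48}h_j+C\sum_{i\ge J}2^i(i^{47.25}r_i)^p\longrightarrow0\qquad(J\to\infty). \tag{A.2}$$

The *sites* of $B$ are the points of $B\cap\Omega_B$. The *initial sites* are those of $\Lambda_J\cap\Omega_0$, and $\Lambda_J$ is assigned generation $J$. A site of generation $j>i$ is at distance at least $r_i$ from $\Lambda_{i+1}$. This holds by the deletion if $j\ge\bar\imath$, and because $h_{j+1}\ge r_i$ otherwise.

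**Weights.** We define $b$ on $\bigcup_j\Lambda_j$ batch by batch, starting from $b=1/2$ on $\Lambda_J$. For $y$ of generation $i\le j$, let

$$w_j(y)=\begin{cases}1-\epsilon_ib(y),&j<\bar\imath,\\ 1-\epsilon_jb(y),&j\ge\bar\imath.\end{cases}$$

Put $U_B(x)=\sum_{y\in P(B)}w_j(y)K(x-y)$. For $z\in B$, determine $b(z)$ from

$$w_j(z)\{U_B(z)+v\}=s(B):=\mu T(B)-\epsilon_j\mu\lambda^j+M(B)+(1-\epsilon_j/2)v. \tag{A.3}$$

**Lemma A.3.** *If $J$ is large, then $1/4\le b\le3/4$ everywhere.*

*Proof.* Let $\beta=b-1/2$, and assume $|\beta|\le1/4$ on $P(B)$. Since $\epsilon_i/\epsilon_j=1+o(1)$ for $i\le j<\bar\imath$, equation (A.3) gives

$$\beta(z)=-\sum_{y\in P(B)}\pi(z,y)\beta(y)-\phi(z)+o(1), \tag{A.4}$$

where

$$\pi(z,y)=\frac{K(z-y)}{\mu T(B)+v},\qquad \phi(z)=\frac{\mu\{T(B)-\lambda^j\}}{\mu T(B)+v}\in[0,\tfrac1{16}].$$

The coefficients $\pi(z,\cdot)$ sum to at most one. If $j=J$, those outside $\Lambda_J$ sum to at most $1/16$, and the claim follows.

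Let $j>J$. The $2^p$ points of $\Lambda_j$ nearest to $z$ account for more than a fraction $1/1.03$ of $\mu\lambda^j$. For $p=2$ this is because

$$\sum_{m,n\ge1\text{ odd}}\{(m^2+n^2)/2\}^{-k/2}\le\Big(\sum_{m\ge1\text{ odd}}m^{-4}\Big)^2<1.03,$$

and for $p=1$ because $\sum_{m\ge1\text{ odd}}m^{-k}<1.03$. Each of these points therefore has $\pi(z,y)\ge0.8\cdot2^{-p}$.

Half of them lie in $H_{j-1}$ and half in $\Lambda_{j-1}$. Every point of the second half is a nearest point of $\Lambda_{j-1}$ to every point of the first half. Substitute (A.4) for the values of $\beta$ on the first half.

Before like terms are collected, the absolute values of the coefficients sum to at most one. Each point of the second half now has a negative coefficient of size at least $0.8\cdot2^{-p}$. It also has a positive one of size at least $2^{p-1}(0.8\cdot2^{-p})^2$. Cancellation reduces the total by at least $0.32$. The terms in $\phi$ add up to a number in $[-\frac1{16},\frac1{16}]$. Thus

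$$|\beta(z)|\le0.68/4+1/16+o(1)<1/4 .\qquad∎$$

The *well* of a site $z$ of generation $j$ is the ball of radius $h_j^2$ about it. Set $w=1-\epsilon_jb(z)$ on the concentric ball of half that radius. Let $w$ rise linearly in the radius to $1$ at the rim, and keep $w=1$ outside the wells.

The wells are disjoint, each generation has finitely many, and their depths tend to zero. Hence $w$ is continuous, with $1-\epsilon_J\le w\le1$ on $Q$.

If a well of generation $i$ meets the region $\Omega$ during generation $j$, then $j<\bar\imath$. Its radius is therefore at most $h_j^{3/2}$ and its depth at most $\epsilon_j$. If also $i\le j$, its site has weight $w_j$. Since the regions decrease, every point of $P(B)\cap\Omega$ is a site.

### A.3 The Algorithm Follows the Batches

For part (a), $w$ will be lowered further in finitely many tiny *screen balls*, which contain no site. Design points in these balls are *screen points*, and $V^*$ is their contribution to $V$. All other design points are *ordinary*.

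A site $z$ of generation $j$ is *filled* when an ordinary point with weight in $[w(z),w(z)+h_j^{1/2}]$ has been placed in its well. That point *represents* $z$. We use two properties of the start.

**(S1)** Once all points up to some level $t_0\le\mu\lambda^J/12$ have been chosen, every initial site is filled and all other ordinary points lie outside $\Omega_0$.

**(S2)** From then on, at levels up to $2\mu\lambda^j$:

- $V^*\ge v-1$ on $\Omega_0$ outside the initial wells;
- $V^*\le v+\lambda^{3j/4}$ at the sites of generation $j$;
- no screen ball that meets a region of generation $j$ receives another point;
- for large $j$ there are at most $\eta2^j$ screen points.

For part (b) there is no screen, and both properties hold for the factorial design $\Lambda_J\cap\mathcal X$. For part (a) they are verified in Section A.4.

**Lemma A.4.** *For a suitable constant $C_0$, put $t(B)=s(B)+C_0\lambda^l$. Once all points of level at most $t(B)$ have been chosen, all sites of $B$ and all earlier sites are filled. Every other ordinary point lies outside $\Omega_B$.*

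*Proof.* Assume the statement for the preceding batch, or (S1) if there is none. Follow the algorithm up to level $t(B)$, which is at most $2\mu\lambda^j$.

Ordinary points chosen at such levels are $ch_j$-separated. Those at distance at least $R_jh_j$ from a given point thus contribute $O(\lambda^jR_j^{p-k})=O(\lambda^l)$ to its potential. The same bound holds for $P(B)$. The constants in this proof do not depend on $C_1$ once $J$ is large. We fix $C_0$ first, then $C_1$, and then $J$.

*No wrong point is chosen in $\Omega'$.* By (S2), we need only consider $x\in\Omega'$ outside the screen balls. All points of $P(B)$ within $R_jh_j$ of $x$ are filled sites.

If $d(x,P(B))\le h_j^{5/4}$, a nearby representative makes $W(x)>t(B)$. This covers the wells of earlier sites. Otherwise, replacing sites by their representatives changes each term by a factor $1+O(h_j^{1/4})$, so

$$W(x)\ge(1-Ch_j^{1/4})\,w(x)\{U_B(x)+v\}-C\lambda^l .$$

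For large $C_1$, it therefore suffices to show that $w(x)\{U_B(x)+v\}\ge s(B)+\frac12C_1\lambda^l$ outside the wells of $B$. There are three cases.

1. *The point $x$ is in no well.* Then $w(x)=1$ and $U_B(x)\ge(1-0.8\epsilon_j)\mu T(B)$. The excess over $s(B)$ is at least $0.1\epsilon_j\mu\lambda^j$.

2. *It is in a well of a later generation.* Then $d(x,H_j)\ge r_j/2$. Lemma A.1 gives an excess $cj^{-98}\lambda^j$, which outweighs the losses $O(\epsilon_j\lambda^j)$.

3. *It is in the well of a site $z'$ of a later batch $B'$ of generation $j$.* Up to $O(h_j\lambda^j)$, the quantity is at least its value at $z'$. Since all $w_j\le1$, equation (A.3) and Lemma A.2 give
$$w(z')\{U_B(z')+v\}\ge s(B')-\{\mu T(B')-U_B^0(z')\}\ge s(B)+C_1\lambda^l .$$

The last inequality also shows that $t(B)$ increases within a generation. It clearly increases between generations.

Thus new points of $\Omega'$ fall only in wells of $B$. By separation, each well gets at most one.

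*Every site of $B$ is filled.* Suppose the well of a site $z\in B$ has no ordinary point yet. The ordinary points within $R_jh_j$ of $z$ lie in $\Omega'$. They either represent points of $P(B)$ or lie in other wells of $B$. The latter contribute $O(\lambda^l)$, because $B$ is a coset of $\Lambda_l$.

By (A.3) and (S2), $W(z)\le s(B)+O(\lambda^l)$, and this fixes $C_0$. Hence the level cannot pass $t(B)$ before the well receives a point $x$. At that moment $W(x)\le W(z)$, while (S2) and $|x-z|\le h_j^2$ give $V(x)\ge(1-Ch_j)V(z)$. Thus $w(z)\le w(x)\le w(z)+Ch_j$, and $z$ is filled. ∎

### A.4 Starting at the Mode

With $J$ fixed, take $J^*$ very large. Put $h_*=h_{J^*}$ and $w_*=v/(\mu\lambda^{J^*})$, and choose a vector $\xi$ of length $h_*^{3/2}$.

The *centers* are the points of $H_{J^*}+\xi$ in the interior of $Q$, except those within $h_J^2/4$ of an initial site. About each center $y$ take a screen ball of radius $\sigma$, chosen last. In it, replace $w(x)$ by $\min\{w(x),\,w_*+|x-y|/\sigma\}$. Do this in every cube. The target stays positive and continuous, and its change in $L^1$ tends to zero with $\sigma$.

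*The centers are chosen first.* Every mode is a center. Suppose that $n$ centers and nothing else have been chosen, and that some center remains.

Outside the balls, $W\ge cnw_*$. Each remaining center has $W\le Cw_*^2\lambda^{J^*}=Cw_*v/\mu$. This is smaller once $n$ exceeds a number $n_1$ independent of $J^*$. If $n\le n_1$, some center has distance from the design bounded below independently of $J^*$, and there $W=O(w_*^2)$, which is again smaller.

For small $\sigma$, a ball with an occupied center has a very large objective. In any other ball the center is the unique minimizer. So the next point is a center.

*Verification of (S2).* As in Lemma A.1, the full coset $H_{J^*}+\xi$ with weights $w_*$ has potential at least $v$, with equality on $\Lambda_{J^*}+\xi$. Points of the coset beyond a fixed positive distance contribute $O(w_*2^{J^*})$, which tends to zero as $J^*\to\infty$. The potential of the centers therefore has the following bounds.

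- It is at least $v-1$ within $R_Jh_J$ of $\Omega_0$, outside the flat parts of the initial wells.
- It is at most $1$ at the initial sites.
- It is at most $v+1$ at sites of generation $j<J^*$, which lie in $\Lambda_{J^*}$.
- It is at most $Cv\lambda^{J^*/2}$ at later sites, which are at least $h_*^{3/2}$ from every center.

At levels up to $2\mu\lambda^j$, all design points are $c_*h_j$-separated, with $c_*$ independent of $\sigma$. A screen ball thus holds only its center while $c_*h_j>2\sigma$. Afterwards the balls hold at most $C_*\sigma^p2^j$ further points.

For small $\sigma$, these further points appear only after the $r_{J^*}$-neighborhood of $\Lambda_{J^*+1}$ has been deleted. They are then at distance at least $r_{J^*}/2$ from the regions. Decreasing $\sigma$ makes their number at most $\eta2^j$ and their potential on the regions at most $2^j$. This proves (S2).

*Verification of (S1).* Take $t_0=\mu\lambda^J/12$, which is less than $(1-\epsilon_J)(v-1)$. Up to this level, ordinary points within $R_Jh_J$ of $\Omega_0$ can fall only in the flat parts of initial wells, at most one in each.

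The set $\Lambda_J\setminus\{0\}$ is the disjoint union of the $H_i$ with $i<J$, so $\sum_{y\in\Lambda_J\setminus\{0\}}K(y)=\mu\lambda^J/(\lambda-1)$. An unfilled initial site therefore has $W\le\{1+o(1)\}\mu\lambda^J/15<t_0$. Hence every initial site is filled by level $t_0$.

### A.5 Counting the Points

For a large level $t$, let $B$ be the first batch with $t(B)\ge t$. By Lemma A.4, the points of level at most $t$ in $Q$ match $P(B)\cap Q$ up to vanishing displacements, with three kinds of exceptions:

- $O(2^l)$ points that represent sites of $B$;
- at most $\eta2^j$ screen points;
- ordinary points and points of $P(B)$ outside $\Omega_B$.

The last two sets are each $ch_j$-separated, and their $h_j$-neighborhoods miss $\Omega_\infty$. By (A.2) they number at most $C\eta2^j$ over all cubes, if $J$ is large. Separation gives the same bound for the points between the cubes.

The set $P(B)$ has period $h_l\to0$ and density $N(T(B))$. Consecutive batches have density ratio tending to one, and $t(B)\sim\mu T(B)$. Since $\log N(e^u)$ is uniformly continuous, this density is $\{1+o(1)\}N(t/\mu)$. Undoing the rescaling of the weights gives $\{1+o(1)\}N(tf_1^{k/p}/\mu)$. The constant $C$ does not depend on $\eta$, so running the construction with a smaller $\eta$ proves (2).

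For the last assertion, let $F_0$ have density proportional to $f_0$. The map $t\mapsto\|\mathcal S_t-F_0\|$ is continuous and periodic in $\log t$. If it vanished for a nonconstant $f_0$, then $N$ would be strictly increasing on an interval, which is false. Take $c(f_0)$ to be half its minimum. ∎

## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 1

### B.1 The Ancestors of a Proposal

Let $\delta=k/p>1$. Take a unit Poisson process on $\mathbb R^p\times(0,\infty)$. Draw an arrow from $(x,t)$ to each earlier point $(y,t')$, independently, with probability

$$1-\exp\{-t^{-\delta}|x-y|^{-k}/\tau\}.$$

The model is invariant under translations and under the maps $(x,t)\mapsto(ax,a^{-p}t)$.

Use the *depth* $u=-\log t$ as the second coordinate, so that the intensity is $e^{-u}dx\,du$. Arrows from a point at depth $v$ land at depth $u>v$ with intensity $\kappa e^{v-u}$, where $\kappa=\int\{1-\exp(-|x|^{-k}/\tau)\}dx<\infty$.

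Add the root $o=(0,0)$. Let $\mathcal C$ be the set of points reachable from it, including $o$. For added points $a$ and $b$, write $a\rightsquigarrow b$ if there is a path from $a$ to $b$. Put

$$g(u)=e^{-u}\int P\{o\rightsquigarrow(y,u)\}\,dy .$$

By the Mecke formula, the mean depth distribution of $\mathcal C$ is the measure $G$ with a unit atom at $0$ and density $g$.

**Lemma B.1.** *There are $c,C>0$ such that $g(u)\le Ce^{-cu}$ and $P\{o\rightsquigarrow(y,u)\}\le Ce^{\delta u}|y|^{-k}$. In particular, $E|\mathcal C|<\infty$.*

*Proof.* **Step 1: a self-bounding inequality.** Let $L(a,b)$ be the largest number of arrows in a path from $a$ to $b$. Define $g^*$ and $G^*$ like $g$ and $G$, with the probability replaced by $E[(1+L)^{2k};\,o\rightsquigarrow(y,u)]$.

Paths of $n$ arrows from $o$ end at depth $u$ with intensity $\kappa^ne^{-u}u^{n-1}/(n-1)!$. Summing over $n$ bounds $g$. The sum over $n>6\kappa u$, weighted by $(1+n)^{2k}\le C4^n2^{-6\kappa u}$, is bounded. Hence

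$$g(u)\le\kappa e^{\kappa u},\qquad g^*(u)\le C(1+u)^{2k}\{1+g(u)\}. \tag{B.1}$$

Number the arrows of a path from $o$ to $b=(y,u)$ backward from $b$. For some $n$, the $n$th arrow has length at least $|y|/(2n^2)$. Suppose it goes from $a$ at depth $v$ to $a'$ at depth $u-s$. Then $n\le1+L(a',b)$, and an arrow of that length has probability at most

$$Ce^{\delta v}|y|^{-k}\{1+L(a',b)\}^{2k}.$$

The paths from $o$ to $a$, this arrow, and the paths from $a'$ to $b$ involve disjoint points and arrows, so they are independent. By scaling, integration over $a'$ with $b$ fixed yields $e^sG^*(ds)$. The Mecke formula gives

$$P\{o\rightsquigarrow(y,u)\}\le Ce^{\delta u}|y|^{-k}I(u),\qquad I(u)=\iint_{v+s<u}e^{s-\delta(u-v)}G(dv)G^*(ds). \tag{B.2}$$

The atoms cover the cases $a=o$ and $a'=b$. Integrating the minimum of this bound and one over $y$, we obtain

$$g(u)\le C\,I(u)^{1/\delta}. \tag{B.3}$$

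**Step 2: $g$ is bounded.** Suppose $g(u)=O(e^{\theta u})$ with $\theta>0$. The exponential in $I$ is at most one, so $I(u)=O\{(1+u)^{2k+2}e^{\theta u}\}$. By (B.3), $\theta$ can be replaced by any number above $\theta/\delta$. Iterating from (B.1) shows that $g$ and $g^*$ grow subexponentially.

Put $\theta_0=(\delta-1)/2$. For $s\le u-v$ we have $s-\delta(u-v)\le-\theta_0s-\theta_0(u-v)$. Thus $I(u)\le C\{1+\sup_{v\le u}g(v)\}$. Since $g$ is locally bounded and $\delta>1$, (B.3) shows that $g$ and $I$ are bounded. This proves the second assertion.

**Step 3: $\mathcal C$ is finite.** Let $\mathcal F_u$ be generated by the points of depth at most $u$ and the arrows among them. Only finitely many of these points belong to $\mathcal C$. Put

$$Z_u=\sum_{(x,v)\in\mathcal C,\ v\le u}e^{v-u}.$$

Given $\mathcal F_u$, the number of deeper points that receive an arrow from them is Poisson with mean at most $\kappa Z_u$. Therefore $P(|\mathcal C|<\infty\mid\mathcal F_u)\ge e^{-\kappa Z_u}$.

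The mean $z(u)=EZ_u=\int_{[0,u]}e^{v-u}G(dv)$ is bounded. By Fatou's lemma, $\liminf Z_u<\infty$ along the integers. Lévy's zero–one law now shows that $\mathcal C$ is finite almost surely.

**Step 4: exponential decay.** By Step 3, $P\{o\rightsquigarrow(e^{u/p}y,u)\}\to0$ for each $y\ne0$. By Step 2, it is at most $\min(1,C|y|^{-k})$. Dominated convergence gives $g(u)\to0$, and hence $z(u)\to0$.

We finish with the usual submultiplicative argument of percolation theory. Splitting a path at the arrow that crosses depth $u$ gives $g(u+s)\le\kappa z(u)z(s)$. Consequently,

$$z(u+s)\le z(u)\Big\{e^{-s}+\kappa\int_0^se^{s'-s}z(s')\,ds'\Big\}.$$

The factor in braces is bounded, and is below $1/2$ for large $s$. So $z$ decays exponentially, and so does $g(u)\le\kappa z(u/2)^2$. ∎

On the finite set $\mathcal C$, accept points in order of time, rejecting those with an arrow to an accepted point. Let $\rho$ be the probability that $o$ is accepted. Then $\rho\ge e^{-\kappa}>0$.

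### B.2 Proof of Theorem 2

Give each point $a=(x,t)$ of the Poisson process a uniform mark $U_a\in(0,1)$. Give each pair of points an independent standard exponential variable $E_{ab}$, including pairs that involve an initial point.

Rule (3) is realized as follows. A point $a$ with $x\in\mathcal X$ is accepted if and only if $U_a\le\hat f_t(x)$ and no design point $b$, at position $y$, satisfies

$$E_{ab}\le\{\hat f_t(x)\hat f_t(y)\}^{-\delta/2}\,t^{-\delta}|x-y|^{-k}/\tau. \tag{B.4}$$

**Freezing the density.** Fix $a=(x,t)$ and put $\varphi=f(x)$. On all of $\mathbb R^p$, *retain* the points with marks at most $\varphi$, and draw arrows by (B.4) with $\hat f\equiv\varphi$. After time is multiplied by $\varphi$, this is the model of Section B.1.

Let $\mathcal C(a)$ be the set reachable from $a$ through retained points. Let $\chi(a)$ indicate that $a$ is retained and accepted in this frozen model. Then $E\chi(a)=\rho f(x)$.

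Whether a point belongs to $\mathcal C(a)$ is independent of the earlier points and of its own outgoing arrows. So a bound on the mean number of exceptional arrows from one point, multiplied by $E|\mathcal C|$, bounds their mean number from $\mathcal C(a)$.

**Two exceptional events.** The *window* of $a$ is the ball of radius $t^{-1/(2p)}$ about $x$, during the times $(\sqrt t,t]$. A *possible arrow* is one satisfying (B.4) with $\hat f\equiv f_{\min}$, regardless of marks.

Call $a$ *exposed* if its ball leaves $\mathcal X$ or contains an initial point, or if some point of $\mathcal C(a)$ has a possible arrow out of the window or to an initial point.

By Lemma B.1, except with probability $O(t^{-c})$, the set $\mathcal C(a)$ lies within half the radius and after time $t^{3/4}$. From such a point, the mean number of possible arrows of the stated kinds is $O(t^{-1/4}+t^{-(\delta-1)/4})$. Averaged over $x$, the probability of exposure is thus $O(t^{-c})$ for some $c>0$. Markov's inequality and the Borel–Cantelli lemma along $T=2^n$ show that, almost surely, only $O(T^{1-c/2})$ proposals before time $T$ are exposed.

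For $0<\eta<1$, call $a$ *$\eta$-fragile* if $|\log(U_a/\varphi)|\le\eta$, or if there are $b\in\mathcal C(a)$ and $b'$ in the window with the following property. The statement "$b'$ is retained and $b$ has an arrow to $b'$" can be changed by moving the values of $\varphi$ in its two tests, separately, within $[e^{-\eta}\varphi,e^\eta\varphi]$.

For each $b$, the mean number of such $b'$ is at most $\kappa(e^{2\eta}-e^{-2\eta})$. So $a$ is $\eta$-fragile with probability at most $C\eta$.

Almost surely, for all large $t$, every surrogate value in the window is within a factor $e^{\eta}$ of $\varphi$. Suppose in addition that $a$ is neither exposed nor fragile. Then each point of $\mathcal C(a)$ has the same mark test and the same potential blockers in the actual and frozen models. By induction over $\mathcal C(a)$ in order of time, the actual decision at $a$ is $\chi(a)$.

**Summation.** Compute $\chi(a)$ and the indicator of fragility using only the Poisson points in the window. This changes neither of them unless $a$ is exposed.

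Let $S(A,T)$ be the sum of either indicator over proposals in a box $A$ at times in $[1,T]$. Disjoint windows are independent, so the Mecke formula gives

$$\operatorname{var}S(A,T)\le T+C\int_1^T\!\!\int_1^T(t^{-1/2}+t'^{-1/2})\,dt\,dt'\le CT^{3/2}.$$

For $T=2^n$ and a small $c'>0$, apply Chebyshev's inequality to all boxes on a grid of mesh $T^{-c'}$ and all times on a grid of mesh $T^{1-c'}$. The Borel–Cantelli lemma and monotonicity give $\sup_A|S-ES|=O(T^{1-c'})$ almost surely, for all $T$. Hence, for some $\gamma>0$,

$$\sup_A\Big|\#\{\text{points accepted in }A\text{ by time }T\}-\rho T\int_Af\Big|\le C\eta T+O(T^{1-\gamma}).$$

Letting $\eta$ decrease to zero along a sequence proves (a).

Under the hypotheses of (b), the surrogate condition holds with $\eta=t^{-c}$ for a small $c>0$. The same argument then replaces $C\eta T$ by $O(T^{1-c})$. Since $n$ is asymptotically proportional to $T$, (b) follows.

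For (c), let $Y_m=\hat W/(\tau t^{k/p})$ if the $m$th proposal is accepted, and $Y_m=0$ otherwise. By (3), $P(Y_m>y\mid\text{past})\le e^{-y}$. Almost surely, therefore, $\sum_{i\le m}Y_i=O(m)$, and $Y_m\le2\log m$ for large $m$. The true energy increment is at most $Ct^{k/p}Y_m$, and $m$, $t$, and $n$ are of the same order. Both claims follow. ∎

### B.3 Proof of Corollary 1

Divide $\mathcal X$ into cubes of side comparable to $T^{1/k-1/p}$. Almost surely, for large $T$, the design has at most $3T$ points until time $2T$.

While this holds and a cube is empty, $\hat W\le CT^{k/p}$ on the concentric cube of half the side. Proposals there during $[T,2T]$ are accepted with probability bounded below. The probability that the size bound holds and the cube stays empty is thus at most $\exp(-cT^{p/k})$.

By the Borel–Cantelli lemma along $T=2^n$, the fill distance is $O(t^{1/k-1/p})$ almost surely. The nearest-neighbor surrogate therefore converges uniformly, and at a polynomial rate if $f$ is Hölder continuous. Theorem 2 applies. ∎
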